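# On the bilinearity rank of a proper polyhedral cone: a short proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The *bilinearity rank* of a proper cone $K$ in $R^n$ counts the linearly independent bilinear forms that vanish on all orthogonal pairs in $K\times K^*$. Gowda and Tao proved that its values on proper polyhedral cones are exactly the integers from $1$ to $n$ other than $n-1$. We give a short proof of this theorem from the inequalities defining the cone, using only elementary linear algebra. By a separate short argument, we obtain their Schur-type theorem for every irreducible proper cone in finite dimensions.

## 1 Introduction

Let $K$ be a proper cone in $R^n$ with dual $K^*$. Following Rudolf, Noyan, Papp, and Alizadeh [8], call a real $n\times n$ matrix $Q$ a *bilinear complementarity relation* on $K$ if

$$x\in K,\quad s\in K^*,\quad \langle x,s\rangle=0\quad\Rightarrow\quad x^TQs=0.$$

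These matrices form a vector space $Q(K)$, whose dimension $\beta(K)$ is the *bilinearity rank*, or *Lyapunov rank*, of $K$. It measures how many bilinear equations can be extracted from complementary slackness in a linear program over $K$. A matrix $L$ is *Lyapunov-like* on $K$ when $L^T\in Q(K)$.

Correcting a statement in [8], Gowda and Tao [3, Theorem 2] showed that the ranks of proper polyhedral cones in $R^n$ are precisely the integers $m$ with $1\le m\le n$ and $m\ne n-1$. The earlier work closest to ours is the following.

(1) The proof in [3] starts from an eigenvector criterion: $L$ is Lyapunov-like on such a cone exactly when all extreme vectors are eigenvectors of $L$. This is derived from the theorem of Schneider and Vidyasagar [9] on the exponentials $e^{tL}$, by a connectedness argument and differentiation. The value $n-1$ is then excluded by choosing an element of a hypothetical hyperplane of diagonal matrices and examining cases according to its repeated entries.

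(2) Known results supply a second route. The criterion, the work of Loewy and Schneider [4] on indecomposable cones, and the additivity of $\beta$ [8] together identify $\beta(K)$ with the number of irreducible summands of $K$. The gap at $n-1$ follows because no such summand has dimension two. Bremner et al. [1, Theorem 4] find the summands by expanding the generators in a basis chosen from among them.

(3) Orlitzky [6] extends the theory, including results on polyhedral cones, to cones that need not be proper.

We keep from [3] the idea of an eigenvector criterion, and our examples are the duals of theirs, up to the order of the coordinates. The simplification comes from working with the inequalities of $K$ rather than its generators. We pick one point inside each facet, and these points yield both the eigenvectors and the gap. Specifically:

- The criterion follows from two direct calculations, without exponentials, extreme vectors, or a separation theorem.
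- Any inequality beyond the first $n$ forces three eigenvalues to agree, so the rank drops from $n$ to at most $n-2$. This replaces both the case analysis in (1) and the decomposition theory in (2).

The complete proof is in Section 3. Section 4, which is independent of it, shows that a Lyapunov-like transformation mapping an irreducible proper cone into itself is scalar. In [3, Theorem 4] this is obtained under any one of three additional hypotheses.

## 2 Some preliminaries

We work in $R^n$, $n\ge1$, with the usual inner product and coordinate vectors $e_1,\dots,e_n$. A closed convex cone $K$ is *proper* if it has an interior point and $K\cap -K=\{0\}$. Its dual is $K^*=\{s:\langle x,s\rangle\ge0\text{ for all }x\in K\}$.

A cone is *polyhedral* if it has the form

$$K=\{x:\langle a_j,x\rangle\ge0,\ j=1,\dots,l\}.\tag{1}$$

(By the Minkowski–Weyl theorem, these are the finitely generated cones.) Note that each $a_j$ lies in $K^*$. After deleting superfluous inequalities, we may assume that (1) is *irredundant*: for each $i$, some vector $v_i$ violates the $i$th inequality and no other. In particular, $a_i\ne0$.

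## 3 The bilinearity rank of a proper polyhedral cone

Let $K$ be a proper cone with an irredundant description (1). An interior point $u$ satisfies all the inequalities strictly. Hence the vectors $p_i:=\langle a_i,u\rangle v_i-\langle a_i,v_i\rangle u$ satisfy

$$\langle a_i,p_i\rangle=0,\qquad \langle a_j,p_i\rangle>0\quad(j\ne i).\tag{2}$$

**Theorem 1** *For a proper cone $K$ with an irredundant description (1), a matrix $Q$ belongs to $Q(K)$ if and only if $a_1,\dots,a_l$ are eigenvectors of $Q$.*

**Proof.** Let $Q\in Q(K)$ and $y\perp a_i$. By (2), for all small $|t|$ the vector $p_i+ty$ lies in $K$ and is orthogonal to $a_i\in K^*$. Thus $(p_i+ty)^TQa_i=0$ for these $t$, which gives $y\perp Qa_i$. Since $y\perp a_i$ was arbitrary, $Qa_i$ is a multiple of $a_i$.

Conversely, let $Qa_j=\lambda_ja_j$ for all $j$, and take orthogonal $x\in K$ and $s\in K^*$. For small $|t|$ and all $j$,

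$$\langle a_j,x+tQ^Tx\rangle=(1+t\lambda_j)\langle a_j,x\rangle\ge0,$$

so $x+tQ^Tx\in K$. Pairing with $s$ gives $t\,x^TQs\ge0$ for both signs of $t$. Hence $x^TQs=0$. $\square$

We now prove the theorem of Gowda and Tao.

**Theorem 2**

*(i) If $K$ is a proper polyhedral cone in $R^n$, then $1\le\beta(K)\le n$ and $\beta(K)\ne n-1$.*

*(ii) Each integer $m$ with $1\le m\le n$ and $m\ne n-1$ is the bilinearity rank of some proper polyhedral cone in $R^n$.*

**Proof.** (i) Take an irredundant description (1). The $a_j$ span $R^n$, because a vector orthogonal to all of them lies in $K\cap-K$. Number them so that $a_1,\dots,a_n$ is a basis. For $j>n$, let $S_j\subseteq\{1,\dots,n\}$ index the nonzero coordinates of $a_j$ in this basis.

The matrix defined by $Qa_i=\lambda_ia_i$ $(i\le n)$ has $a_j$ as an eigenvector exactly when the $\lambda_i$ with $i\in S_j$ are all equal. So Theorem 1 gives

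$$\beta(K)=\dim\{\lambda\in R^n:\lambda\text{ is constant on each }S_j,\ n<j\le l\}.\tag{3}$$

Thus $1\le\beta(K)\le n$, and $\beta(K)=n$ if $l=n$.

If $l>n$, write $a_l=\sum_{i\le n}c_ia_i$ and use (2) twice. First, $0=\sum_i c_i\langle a_i,p_l\rangle$ with every $\langle a_i,p_l\rangle>0$, so the $c_i$, which are not all zero, take both signs. Second, no $c_h$ can be the only positive one, since then

$$0<\langle a_l,p_h\rangle=\sum_{i\ne h}c_i\langle a_i,p_h\rangle\le0.$$

Hence $S_l$ has at least three elements, and (3) gives $\beta(K)\le n-2$.

(ii) For $m=n$, take $R^n_+$, which has $l=n$. Otherwise $k:=n-m$ satisfies $2\le k\le n-1$, and we take

$$K=\{x:\ x_1\ge0,\ \dots,\ x_n\ge0,\ \ x_1+\dots+x_k-x_{k+1}\ge0\}.$$

This cone is proper, as it lies in $R^n_+$ and $(1,\dots,1)$ satisfies every inequality strictly. The description is irredundant: $e_1+\dots+e_k-2e_i$ violates only $x_i\ge0$, and $e_{k+1}$ violates only the last inequality. In (3) there is the single set $S_{n+1}=\{1,\dots,k+1\}$, so $\beta(K)=n-k=m$. $\square$

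**Remarks.** By (3), $\beta(K)$ is the number of connected components of the hypergraph on $\{1,\dots,n\}$ with edges $S_j$. This is the hypergraph of [1, Theorem 4], formed for $K^*$. Related overlapping index sets give a sufficient condition for rank one in [3].

Two steps above have familiar sources. The bound $|S_l|\ge3$ is the dual form of the fact that three distinct extreme rays are linearly independent. The second half of Theorem 1 uses the observation, going back to [9], that a matrix is cross-positive if adding a multiple of the identity makes it preserve the cone.

## 4 A Schur-type result

Here $K$ need not be polyhedral. A nonzero $x\in K$ is *extreme* if $x=y+z$ with $y,z\in K$ forces $y$ and $z$ to be nonnegative multiples of $x$. The cone is *irreducible* if it is not a sum of two nonzero closed convex cones lying in complementary subspaces. We use two classical facts.

(a) For a closed convex cone $K$, each $y\in R^n$ can be written as $p-q$ with $p\in K$, $q\in K^*$, and $\langle p,q\rangle=0$ (Moreau [5]).

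(b) Each nonzero element of a proper cone is a finite sum of extreme vectors [7, Theorem 18.5].

**Theorem 3** *Let $L$ be Lyapunov-like on an irreducible proper cone $K$ in $R^n$. If $L(K)\subseteq K$, then $L$ is a multiple of the identity.*

The following lemma is a case of the known resolvent positivity of cross-positive maps (see Elsner [2]). We include a proof. The norm is the operator norm.

**Lemma 1** *If $L$ is Lyapunov-like on a proper cone $K$ and $\|L\|<1$, then $(I+L)^{-1}(K)\subseteq K$.*

**Proof of the Lemma.** For $x\in K$, write $(I+L)^{-1}x=p-q$ as in (a). Since $\langle p,q\rangle=\langle Lp,q\rangle=0$,

$$0\le\langle x,q\rangle=-\langle (I+L)q,q\rangle\le-(1-\|L\|)\,\|q\|^2.$$

So $q=0$, and $(I+L)^{-1}x=p\in K$. $\square$

**Proof of the Theorem.** Multiplying $L$ by a positive number, we may assume $\|L\|<1$. Let $x$ be extreme and put $y=(I+L)^{-1}x\ne0$. In the sum $x=y+Ly$, both terms lie in $K$, by the Lemma and the hypothesis. Hence both are multiples of $x$, and $x$ is an eigenvector of $L$.

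We finish with the eigenspace argument used in [3] and [4]. Let $E$ be an eigenspace of $L$ containing an extreme vector, and let $F$ be the sum of the other real eigenspaces. By (b), $K=(K\cap E)+(K\cap F)$. Since $K$ spans $R^n$, the subspaces $E$ and $F$ are complementary. Irreducibility gives $K\cap F=\{0\}$, so $K\subseteq E$ and $E=R^n$. $\square$

**Remarks.** The Lemma also recovers, by the usual resolvent argument, the identity $\beta(K)=\dim Lie(Aut(K))$ for proper cones, which [3] deduces from [9]. If $L$ is Lyapunov-like, then $e^{tL}=\lim_{k\to\infty}(I-tL/k)^{-k}$ maps $K$ into $K$ for every real $t$, so each $e^{tL}$ is an automorphism of $K$. Conversely, suppose each $e^{tL}$ is an automorphism, and let $x\in K$ and $s\in K^*$ be orthogonal. The nonnegative function $t\mapsto\langle e^{tL}x,s\rangle$ vanishes at $0$, so its derivative $\langle Lx,s\rangle$ there is zero.
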